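# Mass splitting in the dynamic off-the-grid untangling of curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertrand and Laville untangle crossing point sources by replacing the Benamou–Brenier regulariser with a relaxed Reeds–Shepp energy. We show that this gain has a price, which no regulariser in a wide class can avoid. We work with non-negative measures on curves and exact snapshots of $N$ unit sources. For the Benamou–Brenier energy, some minimiser always consists of $N$ unit curves. Consider, in dimension at least two, any linear regulariser whose sampled cost is continuous and, on a dense open set, $C^2$ with invertible mixed Hessians between consecutive frames. We prove that it keeps this property if and only if it untangles no crossing at all. Otherwise the property fails with at most four sources.

For the planar Reeds–Shepp energy with relaxation parameter $0<\varepsilon<1$, which we treat without that assumption, it fails with two sources and three frames. For worst-case motions of small spatial extent, two sources seen in $T$ frames are broken into about $T/3$ curves of equal mass. For four sources, the best four curves can exceed the minimal energy by a relative amount of order $\varepsilon^{-2}-1$, however high the frame rate. Both orders are optimal.

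**Key words.** Dynamic off-the-grid method, Reeds–Shepp metric, multi-marginal optimal transport, Birkhoff theorem, integrality gap.

## 1. Introduction and contributions

This work concerns the limits of convex methods that track point sources through a stack of images. In the dynamic off-the-grid framework [5, 6, 10], the unknown is a measure on curves, and the regulariser is the integral of an energy against that measure. Representer theorems [4, 5] provide a minimiser made of finitely many curves, each of which one would like to read as the trajectory of a source.

With the Benamou–Brenier energy this reading has a justification. Given exact snapshots of $N$ identical sources, the Birkhoff–von Neumann theorem provides an optimal matching between consecutive frames, hence a minimiser with one curve per source. However, this energy cannot tell two sources that cross from two sources that bounce. Bertrand and Laville [3] therefore lift the curves to positions and orientations, and use the relaxed Reeds–Shepp metric [9]. They show that the extreme points are still carried by single curves, and their experiments recover crossings with one curve per source.

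We ask whether these two features can be combined in a theorem, for their metric or for a better one. Can a regulariser untangle crossings and still always admit a minimiser with one curve per source? Under a non-degeneracy assumption, the answer is no.

The question belongs to multi-marginal optimal transport. With three or more marginals, the transport polytope has long been known to have non-integral vertices [7, 14], so that *some* costs have only fractional minimisers. Friesecke [12] gave a physically natural example. Emami and Pass [11] found one for the cost $\sum_{i<k}|x_i-x_k|^2$ by random search, and suggested quantifying the resulting gap. For diffuse marginals, non-deterministic plans occur for the acceleration cost [2] and for cyclic costs [16], and Pass [15] related the local structure of plans to the mixed Hessians of the cost. Ghost particles in phase-space reconstruction [1, 13] are a related ambiguity. As far as we know, these works neither characterise the costs for which discrete uniform marginals always admit a deterministic solution, nor quantify the failure for lifted energies.

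### 1.1. Contributions

All results concern the balanced problem with sources of equal mass.

- We prove a converse to the Birkhoff–von Neumann theorem (Theorem 3.2). In dimension $d\ge2$, a cost that is regular in the sense of Definition 3.1 never splits sources exactly when it is a sum of costs between consecutive frames. Near any crossing that it untangles, it splits some configuration of at most four sources.
- For planar isotropic lifts, including the Reeds–Shepp one, we obtain a dichotomy with no regularity assumption. Either the lift has no effect, or it splits two sources (Theorem 4.1).
- For the Reeds–Shepp energy, we construct examples whose unique optimal plan has about $NT/6$ paths of equal mass, against an upper bound of $T(N-1)+1$ (Theorem 4.3).
- For the same energy, we place the worst ratio between the best $N$ curves and the convex minimum between $1+(\varepsilon^{-2}-1)/20$ and $1+(\varepsilon^{-2}-1)/2$ (Theorem 4.4).

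The last two lower bounds use motions that are small compared with the scaling parameter $\xi$ of the metric.

### 1.2. Paper outline

Section 2 reduces tracking to a linear programme. Section 3 proves the general obstruction, and Section 4 studies the Reeds–Shepp energy. Section 5 shows that splitting persists for blurred and noisy data, when the regularisation weight is small and the noise is small relative to it.

### 1.3. Notations

The set $X\subset\mathbb R^d$ is compact and convex, with $0$ in its interior. Frames are taken at times $0=t_1<\dots<t_T=1$, with $T\ge3$ and $\tau_j=t_{j+1}-t_j$. A *path* is a point $x=(x_1,\dots,x_T)\in X^T$. Evaluation of a curve at time $t$ is denoted by $e_t$, and the planar cross product by $\wedge$. For a function $c$ on paths, $\nabla_jc$ is its gradient in $x_j$, and $C_{ik}=\partial^2c/\partial x_i\partial x_k$ is a $d\times d$ matrix.

## 2. Tracking as multi-marginal transport: a short account of the setting

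### 2.1. From curves to plans

Let $w\ge0$ be an energy on continuous curves in $X$. For a lifted model, $w(\gamma)$ is the least energy of a lift of $\gamma$. Following [3], consider

$$
E_\beta(\sigma)=\sum_{j=1}^T\|A(e_{t_j})_\sharp\sigma-b_j\|+\beta\int w\,d\sigma,\qquad \sigma\ge0. \tag{2.1}
$$

The data only see the sampled path of a curve, so $w$ acts through its *sampled cost*

$$
c(x)=\inf\{w(\gamma):\gamma(t_j)=x_j\text{ for all }j\}.
$$

We assume that $c$ is finite and continuous. The Benamou–Brenier energy $\int|\gamma'|^2$ gives

$$
c_0(x)=\sum_{j<T}|x_{j+1}-x_j|^2/\tau_j.
$$

A *stack of $N$ sources* is a sequence $\mu=(\mu_1,\dots,\mu_T)$ in which each $\mu_j$ is a sum of $N$ unit Dirac masses, possibly coincident. A *plan* is a non-negative measure on $X^T$ with marginals $\mu_j$. It is *integral* if it is a sum of $N$ unit Dirac masses. Set

$$
\mathrm{OPT}(\mu)=\min_{\pi\text{ plan}}\int c\,d\pi,\qquad
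\mathrm{OPT}_{\rm int}(\mu)=\min_{\pi\text{ integral plan}}\int c\,d\pi .
$$

The first problem is the limit of (2.1) as the noise and $\beta$ vanish; see Section 5. Adding to $c$ a function of a single $x_j$ changes the cost of all plans by the same amount. We discard such terms freely.

**Definition 2.1 (Splitting).** The cost $c$ *splits* $\mu$ if $\mathrm{OPT}(\mu)<\mathrm{OPT}_{\rm int}(\mu)$, that is, if no optimal plan is integral.

Both values are continuous in the positions of the sources, so splitting is an open condition.

**Definition 2.2 (Untangling).** A pair of paths $(x,x')$ is a *crossing* if $x_i\ne x_i'$, $x_j=x_j'$ and $x_k\ne x_k'$ for some $i<j<k$. A pair is *recovered* if $\delta_x+\delta_{x'}$ is the only optimal plan for its marginals. The cost *untangles* if it recovers at least one crossing.

This is a deliberately weak requirement, since one success is enough. We call $c$ *Markov* if $c(x)=\sum_{j<T}f_j(x_j,x_{j+1})$ for some functions $f_j$.

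**Lemma 2.3.** *A cost is Markov if and only if it does not untangle. A Markov cost splits no stack.*

*Proof.* Let $c$ be Markov. Exchanging the tails of a crossing after the meeting frame gives a different plan of equal cost, so $c$ does not untangle. By the Birkhoff–von Neumann theorem, each $f_j$ has an optimal coupling of $\mu_j$ and $\mu_{j+1}$ that is a matching. Concatenating these matchings gives an optimal integral plan.

Conversely, suppose that $c$ does not untangle. Take paths $x,x'$ that differ exactly in two frames $i$ and $k\ge i+2$, and let $\tilde x,\tilde x'$ be obtained by exchanging their $k$-th entries. The plans for these marginals form the segment between $\delta_x+\delta_{x'}$ and $\delta_{\tilde x}+\delta_{\tilde x'}$. Both pairs are crossings, so

$$
c(x)+c(x')=c(\tilde x)+c(\tilde x'). \tag{2.2}
$$

Hence $c(x_1,\dots,x_{j+1},0,\dots,0)-c(x_1,\dots,x_j,0,\dots,0)$ does not depend on $x_i$ for $i<j$. Summing over $j$ shows that $c$ is Markov. ∎

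### 2.2. Perturbing a stack

Index the atoms of each $\mu_j$ and keep their integer masses fixed. The plans then form a fixed polytope, and moving the atoms changes only the linear form to be minimised. We allow several indices to share a position. This changes neither optimal value, because plans lift to indexed plans and integral plans lift to integer-valued ones.

**Lemma 2.4.** *Let $P$ be a polytope and $L_0,\dots,L_p$ linear forms. Put $P_0=\operatorname{argmin}_PL_0$ and $P_i=\operatorname{argmin}_{P_{i-1}}L_i$.*

1. *Every linear form close enough to $L_0$ has all its minimisers in $P_0$.*
2. *For small $\eta>0$, a linear form $L_0+\eta L_1+\dots+\eta^pL_p+o(\eta^p)$ has all its minimisers in $P_p$.*

*Proof.* In both cases, each vertex outside the stated face is eventually strictly worse than a vertex in it. There are finitely many vertices. ∎

## 3. The obstruction: untangling forces splitting for regular costs

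### 3.1. A converse to the Birkhoff–von Neumann theorem

Minimising over a hidden orientation creates kinks in $c$, so we do not assume smoothness everywhere.

**Definition 3.1 (Regular cost).** A continuous cost is *regular* if there is a dense open subset $\Omega$ of the interior of $X^T$ on which $c$ is $C^2$ and every $C_{j,j+1}$ is invertible.

The costs $c_0+\lambda\sum_j|x_{j-1}-2x_j+x_{j+1}|^2$ with $\lambda\ge0$ are regular. So is any minimum of finitely many costs of the form $\text{const}+\sum_jq_j(x_{j+1}-x_j)$, with positive definite quadratic forms $q_j$. This includes the polygonal Reeds–Shepp discretisation with nodes at the frames and finitely many nodal angles.

More generally, if $c$ is continuous and $C^2$ on a dense open set, then $c+\lambda c_0$ is regular for all but countably many $\lambda$. Indeed, each point of a countable dense subset of that set excludes finitely many values.

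**Theorem 3.2.** *Let $d\ge2$ and let $c$ be regular. The following are equivalent.*

1. *$c$ splits no stack.*
2. *$c$ splits no stack of at most four sources.*
3. *$c$ does not untangle.*
4. *$c$ is Markov.*

*Moreover, if $c$ recovers a crossing $(x,x')$, then it splits stacks of at most four sources whose $j$-th frame lies arbitrarily close to $\{x_j,x_j'\}$ for every $j$. If $c$ is also $C^2$ on the whole interior of $X^T$, "four" can be replaced by "three" in statement 2.*

A cost may remember the past through its Hessian, or only through its singular set. We treat the two mechanisms in turn.

### 3.2. Memory in the Hessian: three sources

**Lemma 3.3.** *Let $d\ge2$ and $x\in\Omega$. If $C_{ik}(x)\ne0$ for some $k\ge i+2$, then $c$ splits stacks of three sources arbitrarily close to $x$.*

*Proof.* **Step 1: a normal form.** Choose such $i,k$ with $k-i$ minimal. Place the sources at $x_j+\delta u_j^l$, $l\in\mathbb Z/3$, with $u_j^l=0$ for $j\notin[i,k]$. Up to terms involving one frame, Taylor's formula gives $c(x+\delta u)=\delta^2Q(u)+o(\delta^2)$, where

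$$
Q(u)=\sum_{j=i}^{k-1}u_j^\top C_{j,j+1}u_{j+1}+u_i^\top C_{ik}u_k .
$$

By Lemma 2.4, it suffices to find three sources split by $Q$. Successive invertible linear changes of $u_{i+1},\dots,u_k$ give

$$
Q(u)=-\sum_{j=i}^{k-1}u_j\cdot u_{j+1}+u_i^\top Bu_k,\qquad B\ne0 .
$$

Restrict all variables to a plane on which the bilinear form $B$ is not zero. Let $J$ be the rotation by $\pi/2$ of this plane.

**Step 2: a triangle.** Choose points $p,q$ with $BJ(p-q)\ne0$, and set

$$
h(y)=\big(J(y-p)\big)^\top B\,J(y-q).
$$

We claim that some triangle contains $p,q$ in its interior and has a vertex where $h>0$ and a vertex where $h<0$.

Since $h(p)=0$ and $\nabla h(p)\ne0$, there are points $y^\pm$ off the line $pq$ with $\pm h(y^\pm)>0$. Let $y^\circ=2q-p$. For either sign, use affine coordinates in which $p=(0,0)$, $q=(1,0)$ and $y^\pm=(0,1)$. The triangle with vertices $y^\pm$, $y^\circ$ and $(-1,-1)$ contains $p,q$ in its interior. This remains true for both triangles after a small move of $y^\circ$ that makes $h(y^\circ)\ne0$. One of the two triangles proves the claim.

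Call its vertices $y_1,y_2,y_3$, in anticlockwise order. Let $\alpha_l>0$ and $\alpha_l'>0$ be the barycentric coordinates of $p$ and $q$. Choose points $a_l,b_l$ with

$$
a_{l+1}-a_l=\alpha_lJ(y_l-p),\qquad b_{l+1}-b_l=\alpha_l'J(y_l-q).
$$

This is possible because each right-hand side sums to zero over $l$. We have

$$
(a_{l+1}-a_l)\cdot(y_l-p)=0,\qquad
(a_{l+2}-a_{l+1})\cdot(y_l-p)=\alpha_{l+1}(y_{l+1}-p)\wedge(y_l-p)<0 .
$$

Thus $a_m\cdot(y_l-p)$ is maximal exactly for $m\in\{l,l+1\}$. The same holds for $b_m\cdot(y_l-q)$.

**Step 3: the stack.** With vectors $a_l',b_l'$ to be chosen, take

$$
u_i^l=\eta a_l+\eta^2a_l',\qquad u_j^l=y_l\quad(i<j<k),\qquad u_k^l=\eta b_l+\eta^2b_l' .
$$

Expand $Q$ in powers of $\eta$ and use the faces of Lemma 2.4. The face $P_0$ consists of the plans that keep the index constant on the frames $i<j<k$. The terms $a_m\cdot p$ and $b_m\cdot q$ involve one frame each. By Step 2, $P_1$ therefore consists of the plans whose indices on the frames $i,\dots,k$ have the form

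$$
(l+s,\ l,\dots,l,\ l+t),\qquad s,t\in\{0,1\}.
$$

On such a path, the coefficient of $\eta^2$ is

$$
a_{l+s}^\top Bb_{l+t}-(a_{l+s}'+b_{l+t}')\cdot y_l
=g_l+e_l(-1)^s+f_l(-1)^t+\omega_l(-1)^{s+t},
$$

which defines $g_l,e_l,f_l,\omega_l$. Taking the mixed difference in $s$ and $t$ gives $4\omega_l=\alpha_l\alpha_l'h(y_l)$. Changing $a_2'$ by $v$ changes $\sum_le_l$ by $v\cdot(y_1-y_2)/2$ and leaves the $f_l$ unchanged. The same applies to $b_2'$ with the roles exchanged. We may thus arrange that $\sum_le_l=\sum_lf_l=0$.

In an integral plan of $P_1$, the map $l\mapsto l+s_l$ is a bijection of $\mathbb Z/3$, so $s_l$ is constant. Likewise $t_l$ is constant. The second-order cost of the plan is then at least $\sum_lg_l-|\sum_l\omega_l|$.

Now, for each $l$, put mass $1/2$ on $(s,t)=(0,0)$ and $(1,1)$ if $\omega_l<0$, and on $(0,1)$ and $(1,0)$ otherwise. This is a plan of $P_1$ with second-order cost $\sum_lg_l-\sum_l|\omega_l|$. That is strictly smaller, since the $\omega_l$ take both signs. Hence $P_2$ contains no integral plan, and $Q$ splits the stack for small $\eta$. ∎

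### 3.3. Memory in the singular set: four sources

**Lemma 3.4.** *Let $d\ge2$, and let a regular cost recover a crossing $(x,x')$. Suppose that $C_{ik}=0$ for $|i-k|\ge2$ at all points of $\Omega$ near $x$ or $x'$. Then $c$ splits stacks of four sources arbitrarily close to this crossing.*

*Proof.* **Step 1: an isolated meeting.** Let $S=\{j:x_j=x_j'\}$. Among the pairs with this coincidence set, the recovered ones form an open set by Lemma 2.4. Those in $\Omega^2$ form a dense open set, because the projections onto $x$ and $x'$ are continuous and open. We may thus assume that $x,x'\in\Omega$.

Choose $i,k\notin S$ with $k\ge i+2$ and all intermediate frames in $S$, and let $j=i+1$. Since $C_{ij}$ is invertible, a small move of $x_i$ alone ensures that

$$
K:=\nabla_jc(x)-\nabla_jc(x')\ne0 .
$$

If $k>i+2$, replace the double point in frame $j$ by the two points $x_j\pm\delta K$. At order zero in $\delta$, an optimal plan follows $x$ and $x'$ and shares the two new points between them in any way. At order one, the only minimiser gives $x_j-\delta K$ to $x$ and $x_j+\delta K$ to $x'$. By Lemma 2.4, the new pair is recovered for small $\delta$.

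Repeating this, we reach a recovered pair in $\Omega^2$ with

$$
x_j=x_j'=:y_0,\qquad x_{j\pm1}\ne x_{j\pm1}',\qquad K\ne0 .
$$

**Step 2: doubling the sources.** Double both sources and perturb three frames as follows:

- in frame $j-1$, take points $a_\pm$ near $x_{j-1}$ and $a_\pm'$ near $x_{j-1}'$;
- in frame $j$, take points $y_0+\delta Y_m$, for $1\le m\le4$;
- in frame $j+1$, take points $b_\pm$ near $x_{j+1}$ and $b_\pm'$ near $x_{j+1}'$.

A path has *type $x$* if it uses some $a_s$ and some $b_t$ and agrees with $x$ outside these three frames. Type $x'$ is defined in the same way. Before perturbation, the only optimal plan is $2\delta_x+2\delta_{x'}$. For all small perturbations, Lemma 2.4 therefore confines the optimal plans to the face $F$ of plans carried by these two types.

On paths of type $x$, the hypothesis $C_{j-1,j+1}=0$ gives $c=f(a,y)+g(y,b)$ with $f,g$ of class $C^2$. The maps $a\mapsto\nabla_yf(a,y_0)$ and $b\mapsto\nabla_yg(y_0,b)$ are local diffeomorphisms. For any small vectors $u,v$, we can thus choose $a_\pm,b_\pm$ so that the path $(s,m,t)$ costs

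$$
f(a_s,y_0)+g(y_0,b_t)+\delta\,(\nabla_jc(x)+su+tv)\cdot Y_m+o(\delta),\qquad s,t=\pm1 .
$$

The same holds for type $x'$, with arbitrary small vectors $u',v'$.

The terms of order zero have constant integral on $F$. So do $\nabla_jc(x')\cdot Y_m$ and, on either type, constant multiples of $s$ and of $t$. By Lemma 2.4 on $F$, it remains to find points $Y_m$ and affine functions $U,V,U',V'$, with arbitrarily small gradients, such that the cost

$$
L=\begin{cases}K\cdot Y_m+sU(Y_m)+tV(Y_m)&\text{on type }x,\\ sU'(Y_m)+tV'(Y_m)&\text{on type }x'\end{cases}
$$

has no integral minimiser on $F$.

**Step 3: three incompatible partitions.** Fix a plane containing $K$ and a small $\eta>0$. On this plane, use the coordinates $(z,\nu)$, where $z$ is the Euclidean coordinate orthogonal to $K$ and $K\cdot Y=\eta\nu$. The four points

$$
(z_m,\nu_m^0)=(-4,-7),\ (-2,-5),\ (2,1),\ (4,-1)
$$

lie on the graph $\nu=|z+1|-2|z-1|$. At these points we have the following signs.

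| Function | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $z+1$ and $z-1$ | $-$ | $-$ | $+$ | $+$ |
| $V_0=3\nu-4z+6$ | $+$ | $-$ | $+$ | $-$ |
| $V_0'=-4\nu+3z-15$ | $+$ | $-$ | $-$ | $+$ |

For small $\eta$, the contraction principle gives solutions $\nu_m=\nu_m^0+O(\eta)$ of

$$
\nu_m=\nu_m^0+\eta\big(|V_0(z_m,\nu_m)|-|V_0'(z_m,\nu_m)|\big).
$$

The table remains valid at $Y_m=(z_m,\nu_m)$. Set

$$
U=\eta(z+1),\qquad U'=2\eta(z-1),\qquad V=\eta^2V_0,\qquad V'=\eta^2V_0' .
$$

All four Euclidean gradients are $O(\eta)$, and at each $Y_m$,

$$
K\cdot Y_m-|U|-|V|=-|U'|-|V'| .
$$

Among the paths through $Y_m$, exactly two therefore minimise $L$, one of each type. Every row of the table has two signs of each kind, so mass $1/2$ on these eight paths is a plan. It follows that the minimisers of $L$ on $F$ are exactly the plans carried by these eight paths.

Suppose that one of them is integral, and let $M$ be the set of indices $m$ served by type $x$. Each $a_s$ is used once, so $M$ has one element in each of $\{1,2\}$ and $\{3,4\}$. Each $b_t$ is used once, so $M$ has one element in each of $\{1,3\}$ and $\{2,4\}$. Thus $M=\{1,4\}$ or $M=\{2,3\}$. In both cases $V'$ has constant sign on the complement of $M$. The two paths of type $x'$ then use the same $b_t'$, a contradiction. ∎

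*Proof of Theorem 3.2.* Lemma 2.3 gives $3\Leftrightarrow4\Rightarrow1$, and $1\Rightarrow2$ is trivial. Suppose that a crossing $(x,x')$ is recovered. Either Lemma 3.3 applies at points arbitrarily close to $x$ or $x'$, or Lemma 3.4 applies. This proves $2\Rightarrow3$ and the local statement.

Finally, let $c$ be $C^2$ on the interior of $X^T$ and split no stack of three sources. By Lemma 3.3 and density, $C_{ik}=0$ on the interior whenever $|i-k|\ge2$. Integration gives (2.2), so $c$ is Markov. ∎

**Remark 3.5.** The hypotheses on dimension and invertibility cannot be dropped. For $d=1$, the cost $\sum_{i<k}|x_i-x_k|^2$ is regular and not Markov, yet the monotone matching is always optimal. In any dimension, $|x_1-x_2|^2+|x_1-x_3|^2$ is not Markov and never splits, but it has $C_{23}=0$.

For $d\ge2$, the theorem applied to the first of these costs yields three-source counterexamples like that of [11]. The number three is optimal in the smooth case, because no quadratic cost splits two sources. Indeed, after centring each frame and dropping linear terms, the cost is even, so a cheapest path and its opposite form an optimal plan. This is the argument of [11, Theorem 1].

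## 4. How far the Reeds–Shepp energy splits

From now on $d=2$, and we identify $\mathbb R^2$ with $\mathbb C$. Fix $0<\varepsilon<1$ and $\xi>0$, and put $\kappa=\varepsilon^{-2}-1$. The relaxed Reeds–Shepp energy is

$$
W(\gamma,\theta)=\int_0^1q_\theta(\gamma')+\xi^2|\theta'|^2\,dt,\qquad q_\theta(u)=|u|^2+\kappa\,(u\wedge e^{i\theta})^2 . \tag{4.1}
$$

Both this energy and the corresponding length appear in [3]. We use the energy, as in [3, Section 4]. We do not claim that its sampled cost is regular, and this section does not rely on Section 3.

### 4.1. Two sources and three frames

An *isotropic lift* consists of a closed connected Riemannian manifold $\Theta$ and a smooth family $(q_\theta)_{\theta\in\Theta}$ of positive definite quadratic forms on $\mathbb R^2$, invariant as a set under rotations. Its energy is $\int q_\theta(\gamma')+|\theta'|_\Theta^2$. Its sampled cost is a minimum, over $\Theta^T$, of weighted sums of squared distances in the compact geodesic space $X\times\Theta$. It is therefore continuous, and attained by some curve.

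**Theorem 4.1.** *The sampled cost of an isotropic lift either is a constant multiple of $c_0$, or splits a stack of two sources. In the second case, the stack can be chosen so that the optimal plan is unique and has four paths of mass $1/2$. The energy (4.1) falls in the second case for all $0<\varepsilon<1$ and $\xi>0$.*

*Proof.* Let $\lambda=\min\{q_\theta(u):\theta\in\Theta,\ |u|=1\}$. Then $c\ge\lambda c_0$. Equality forces a minimising curve to be affine between frames, with constant $\theta$. It thus holds exactly when all increments of the path lie in the kernel of one form $q_\theta-\lambda|\cdot|^2$.

If one of these kernels is the plane, then $c=\lambda c_0$. Otherwise each kernel is at most a line, and every line occurs by isotropy. Then $c(x)=\lambda c_0(x)$ exactly when the points of $x$ are collinear. This is the situation for (4.1).

Consider any similar copy, contained in $X$, of the stack

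$$
\mu_1=\delta_{(2,-2)}+\delta_{(-2,-2)},\qquad \mu_2=\delta_{(0,0)}+\delta_{(0,4)},\qquad \mu_j=\delta_{(1,1)}+\delta_{(-1,1)}\quad(j\ge3).
$$

By mirror symmetry, the first two steps have the same $c_0$-cost in every plan. The $c_0$-optimal plans are therefore those that rest from frame 3 on. Among such paths, the collinear ones are

$$
(2s,-2)\to(0,0)\to(-s,1)\qquad\text{and}\qquad(2s,-2)\to(0,4)\to(s,1),\qquad s=\pm1 .
$$

In the first three frames, any two of these four paths share a point that the other two avoid. In a plan carried by them, any two masses thus sum to one, so all are equal to $1/2$. These masses do define a plan. It is the only plan attaining the lower bound $\lambda\min_\pi\int c_0\,d\pi$. ∎

The four paths lie on the four lines of a complete quadrilateral. The example works at every scale. The same proof applies to the length $\int\|(\gamma',\theta')\|$, with $c_0$ replaced by the polygonal length and $\lambda$ by $\sqrt\lambda$.

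### 4.2. Freezing the orientation

In the rest of this section, $c$ is the sampled cost of (4.1). Define $W_\infty(\gamma)=\min_\theta\int q_\theta(\gamma')$, where $\theta$ is constant, and let $c_\infty$ be the corresponding cost on $\mathbb C^T$. From the identity

$$
q_\theta(u)=\Big(1+\frac\kappa2\Big)|u|^2-\frac\kappa2\operatorname{Re}\big(u^2e^{-2i\theta}\big)
$$

we obtain

$$
c_\infty(x)=\Big(1+\frac\kappa2\Big)c_0(x)-\frac\kappa2\,\Big|\sum_{j<T}\frac{(x_{j+1}-x_j)^2}{\tau_j}\Big|,\qquad c_0\le c\le c_\infty\ \text{ on }X^T. \tag{4.2}
$$

**Lemma 4.2.** *For $0<\rho<1/\kappa$, every lifted curve satisfies*

$$
W(\gamma,\theta)\ge\min\{\xi^2\rho^2,\ (1-\kappa\rho)W_\infty(\gamma)\}.
$$

*Consequently $r^{-2}c(rx)\to c_\infty(x)$ as $r\to0$.*

*Proof.* If $|\theta(t)-\theta(0)|\ge\rho$ for some $t$, then $\int|\theta'|^2\ge\rho^2$. Otherwise $q_{\theta(t)}\ge(1-\kappa\rho)q_{\theta(0)}$ for all $t$, since $\sin^2$ is $1$-Lipschitz. For small $r$, this gives $(1-\kappa\rho)c_\infty(x)\le r^{-2}c(rx)\le c_\infty(x)$. ∎

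### 4.3. The number of curves

The marginal constraints have rank at most $T(N-1)+1$, so some optimal plan has at most that many paths. This standard bound is the representer theorem of our setting. For $c_0$ it can be improved to $N$. For the Reeds–Shepp energy, it can be improved by a constant factor at most.

**Theorem 4.3.** *Let $N\ge2$ and $n\ge4$ be even, and take $T\ge3n+1$ equally spaced frames. For all $0<\varepsilon<1$ and $\xi>0$, there is a stack of $N$ sources whose optimal plan is unique and consists of $Nn/2$ paths of mass $2/n$. For every sufficiently close stack with $N$ distinct points per frame, every optimal plan gives mass at most $2/n$ to each path.*

*Proof.* We first treat $N=2$ and the cost $c_\infty$. Put $\ell=2\pi/n$, $\zeta=e^{i\ell}$ and $h=\cot\ell\ge0$. A *block* consists of the three steps

$$
-(h+1)\ \longrightarrow\ s\ \longrightarrow\ it\ \longrightarrow\ -ih,\qquad s,t=\pm1 .
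$$

The two sources coincide in its first and last frames, and occupy $\pm1$ and then $\pm i$ in between. The squared lengths of the steps sum to an affine function of $(s,t)$. Their complex squares sum to

$$
2h+1-2iP(s,t),\qquad\text{where } P(s,t)=st+i\big((h+1)s-ht\big).
$$

Concatenate $n$ blocks, indexed by $m=0,\dots,n-1$. Rotate block $m$ by $e^{im\ell/2}$ and translate it to start where the previous block ends. The sources rest during any remaining frames.

A path is now a sequence of signs $(s_m,t_m)$. All plans have the same $c_0$-cost, and $\sum_m\zeta^m=0$. By (4.2), the optimal plans are those that maximise

$$
\int\Big|\sum_m\zeta^mP(s_m,t_m)\Big|\,d\pi . \tag{4.3}
$$

The four values of $P$ are the vertices of a trapezoid $\mathcal T$, with the following normal cones.

| $(s,t)$ | $P(s,t)$ | Angles of outer normals |
|---|---|---|
| $(+,+)$ | $1+i$ | $[0,\ell]$ |
| $(+,-)$ | $-1+(2h+1)i$ | $[\ell,\pi]$ |
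| $(-,+)$ | $-1-(2h+1)i$ | $[\pi,2\pi-\ell]$ |
| $(-,-)$ | $1-i$ | $[2\pi-\ell,2\pi]$ |

Since $n$ is even, the edge normals of the Minkowski sum $\sum_m\zeta^m\mathcal T$ have as angles exactly the multiples of $\ell$. This sum is invariant under multiplication by $\zeta$, so it is a regular $n$-gon centred at $0$. Its points of largest modulus are its vertices.

The $k$-th vertex is the unique maximiser of $\operatorname{Re}(e^{-i(k+1/2)\ell}\,\cdot)$, and so has a unique decomposition into points of the summands. The integrand of (4.3) is therefore maximal on exactly $n$ paths $x^k$, $k\in\mathbb Z/n$. In block $m$, with $k-m$ reduced modulo $n$, the path $x^k$ uses

$$
(s_m,t_m)=\begin{cases}(+,+)&k-m=0,\\(+,-)&1\le k-m\le n/2-1,\\(-,+)&n/2\le k-m\le n-2,\\(-,-)&k-m=n-1.\end{cases}
$$

Each value of $s_m$, and each value of $t_m$, is used by $n/2$ of these paths. Mass $2/n$ on each path is thus a plan, and every optimal plan is carried by the $x^k$.

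In any plan, the events $s_m=+$ and $t_m=-$ both have mass one. Hence $(+,+)$ and $(-,-)$ have equal mass in block $m$. For an optimal plan, this says that $x^m$ and $x^{m-1}$ have equal mass for every $m$, which proves uniqueness.

For general $N$, take $N/2$ translates of this stack. As their separation grows, the cost of a path that changes copy tends to infinity, while the polytope and all other costs stay fixed. For large separation, no optimal vertex uses such a path, and the optimal plan is again unique.

Now scale the stack by a small $r$. By Lemmas 4.2 and 2.4, the same plan is the only optimal one for $c$. For the last assertion, index all $N$ sources of each frame separately. By Lemma 2.4, an optimal plan of a nearby stack projects onto the plan just found, so none of its masses exceeds $2/n$. ∎

### 4.4. The energy gap, at any high frame rate

One could hope that splitting saves little energy, or that it disappears when a fixed motion is filmed faster. Neither holds in general.

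**Theorem 4.4.** *For the energy (4.1), every stack satisfies*

$$
\mathrm{OPT}_{\rm int}\le(1+\kappa/2)\,\mathrm{OPT}.
$$

*Conversely, let $1\le R<1+\kappa/20$. There are four piecewise affine trajectories in $X$ whose stack satisfies $\mathrm{OPT}_{\rm int}>R\,\mathrm{OPT}$ for every choice of frames with $\max_j\tau_j$ small enough.*

The construction adapts the classical obstruction to integral flows for two commodities that must cross. A third commodity fills the unused capacity, a device found in [17].

*Proof.* For the upper bound, take an integral plan that is optimal for $c_0$, and use $c_0\le c\le(1+\kappa/2)c_0$.

**Step 1: the motion.** Four sources rest at the sites $1,2,3,4$ of the real axis. Let $H,D,V$ be three directions at mutual angles $\pi/3$ modulo $\pi$. In a *meeting*, two adjacent sources move to their midpoint, stay for a while, and return. In a *dash*, one source moves a distance $1/4$ in a given direction and comes back, with kinetic energy $\int|\gamma'|^2=\mathcal E$. The following events take place one after another.

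1. The sources at $1,2,3,4$ dash in the directions $H,D,D,V$ respectively.
2. The pairs $(1,2)$ and $(3,4)$ meet.
3. The pairs $(2,3)$, $(1,2)$, $(3,4)$, $(2,3)$ meet, in this order. During each meeting, one of the two sources dashes from the midpoint in the direction $D$.
4. The pairs $(1,2)$ and $(3,4)$ meet.
5. The source at $1$ dashes in the direction $V$, and the source at $4$ in the direction $H$.

There are ten dashes. Shortening their duration makes $\mathcal E$ as large as we wish, while the total kinetic energy $\mathcal E_0$ of the other moves stays fixed. We finally scale space by a small factor $r$.

**Step 2: a fractional competitor.** Use eight curves of mass $1/2$ with constant orientations. Initially the four sites carry $HH$, $DD$, $DD$, $VV$. The meetings of event 2 redistribute these as $HD$, $HD$, $VD$, $VD$.

In each meeting of event 3, the two $D$-curves perform the dash, and the other two curves exchange sites. The curves not oriented along $D$ are thus rearranged as

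$$
HHVV\to HVHV\to VHHV\to VHVH\to VVHH .
$$

Event 4 gathers $VV$ at site 1 and $HH$ at site 4. Every dash is performed by curves aligned with it. For any choice of frames, we obtain

$$
\mathrm{OPT}\le r^2(10\,\mathcal E+\varepsilon^{-2}\mathcal E_0). \tag{4.4}
$$

**Step 3: four whole curves.** Consider four continuous curves whose Dirac masses reproduce the motion at all times. A dashing source is alone during its excursion, so each dash is performed by a single curve. Curves can exchange sites only at meetings.

Suppose that no curve dashes in two different directions. Event 1 then singles out one $H$-curve and one $V$-curve, and these must perform the dashes of event 5. Before event 3, the $H$-curve is in $\{1,2\}$ and the $V$-curve in $\{3,4\}$. After event 3, the reverse must hold. Only adjacent sites meet, so the two curves take part in a common meeting of event 3. One of them then dashes along $D$, a contradiction.

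Since $\sin^2\theta+\sin^2(\theta-\pi/3)\ge1/2$, the four curves satisfy

$$
\sum W_\infty\ge r^2(10+\kappa/2)\,\mathcal E .
$$

By Lemma 4.2, for fixed $\rho$ and small $r$, any lifts of them have total energy at least

$$
(1-\kappa\rho)\,r^2(10+\kappa/2)\,\mathcal E. \tag{4.5}
$$

Choose $\mathcal E$ large and $\rho$ small, and then $r$ small, so that (4.5) exceeds $R$ times the right-hand side of (4.4).

**Step 4: finitely many frames.** Take any sequence of samplings with $\max_j\tau_j\to0$, and realise each $\mathrm{OPT}_{\rm int}$ by four lifted curves. Their energies are bounded by that of the true trajectories with constant orientations. A subsequence therefore converges uniformly and weakly in $H^1$, and its limit reproduces the motion at all times. The energy $W$ is lower semicontinuous for this convergence, so $\liminf\mathrm{OPT}_{\rm int}$ is at least (4.5). Together with (4.4), this proves the claim. ∎

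**Remark 4.5.** For the value $\varepsilon=0.05$ used in [3], the worst ratio lies between $20.95$ and $200.5$.

The order $\kappa$ is already reached with two sources and three equally spaced frames. For the stack of Theorem 4.1 and the cost $c_\infty$, the optimum is $60/\tau_1$. Every integral plan contains exactly one non-collinear path, whose excess is $2\kappa/\tau_1$ or $(25-\sqrt{481})\kappa/\tau_1$ by (4.2). The ratio thus tends to $1+\kappa/30$ at small scales.

## 5. Blurred and noisy observations

We return to (2.1). Let $A$ integrate a measure against finitely many continuous functions on $X$. We say that $A$ *determines $N$ sources* if $A\nu=A\nu'$ implies $\nu=\nu'$ whenever $\nu,\nu'\ge0$ and $\nu'$ has at most $N$ atoms.

A Gaussian blur sampled on a square grid with at least $2N+1$ points per side has this property, by the usual argument for non-negative measures [8]. Up to a common positive factor, its kernels span the polynomials of degree at most $2N$ in each coordinate of $Z(y)=(e^{ay_1},e^{ay_2})$, for some $a>0$. If $y^l$ are the atoms of $\nu'$, testing against $\prod_l|Z-Z(y^l)|^2$ confines $\nu$ to these atoms. Omitting one factor at a time identifies the masses. The $64\times64$ grid of [3] thus determines up to 31 sources.

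**Proposition 5.1.** *Let $\mu$ be a stack of $N$ sources, and let $A$ determine $N$ sources. Let $\sigma_p$ minimise (2.1) with weights $\beta_p\to0$ and data satisfying $\sum_j\|b_j^p-A\mu_j\|=o(\beta_p)$. Then the images $\pi_p$ of $\sigma_p$ in $X^T$ have bounded mass, and all their weak-$*$ cluster points are optimal plans for $\mu$. In particular:*

1. *If $c$ splits $\mu$ and some frame has $N$ distinct points, then for large $p$ the measure $\sigma_p$ is not carried by $N$ curves, whatever their amplitudes.*
2. *For the energy and the stack of Theorem 4.3, $\sigma_p$ needs at least $Nn/2$ curves for large $p$, and no curve has mass above $2/n+o(1)$.*

*Proof.* Comparing with curves that realise an optimal plan, up to an arbitrarily small error, gives

$$
\sum_j\|A(e_{t_j})_\sharp\sigma_p-b_j^p\|+\beta_p\int c\,d\pi_p\le\beta_p\,\mathrm{OPT}(\mu)+o(\beta_p).
$$

The operator $A$ vanishes on no probability measure. By compactness, $\|A\nu\|\ge a_0\,\nu(X)$ for some $a_0>0$ and all $\nu\ge0$, so the masses are bounded. The marginals of a cluster point have the same measurements as the $\mu_j$, hence are equal to them. Its cost is at most $\mathrm{OPT}(\mu)$, since $c$ is continuous.

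A weak-$*$ limit of measures carried by $k$ points is carried by at most $k$ points. Moreover, a plan carried by $N$ paths, one of whose marginals has $N$ distinct unit atoms, is integral. This proves the assertions on the number of curves. The bound on the masses follows from the portmanteau theorem, applied to small closed balls around a cluster point of the heaviest atoms. ∎

## 6. Conclusion and outlook

For regular costs in dimension at least two, untangling a single crossing is incompatible with always having one curve per unit source. For the Reeds–Shepp energy, we determined the worst-case number of curves and the worst-case relative energy gap up to constant factors. Extra curves in a reconstruction may therefore belong to the exact minimiser, in which case a better solver will not remove them.

These are worst-case statements, and they are consistent with the experiments of [3]. They show that a guarantee of one curve per source for that method must restrict the motion, or else constrain the amplitudes.

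We do not know whether three sources always suffice in Theorem 3.2, nor the best constants in Theorems 4.3 and 4.4. The unbalanced model is not covered, and would be a natural next case.
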